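# Sharp Limits to Causal Inference With Competitive Interference

Claude

*Autonomous unpublished manuscript*

The within-group variance estimators of Hudgens and Halloran (2008) assume stratified interference, which can fail when individuals compete for apartments or jobs. We determine the cost of allowing such competition. Outcomes are binary indicators of success, a fixed number of individuals is treated at random, and a newcomer never helps anyone else succeed and never lowers the number of successes. If only treated individuals can succeed, the Hudgens–Halloran variance estimator for the success rate remains conservative after two changes: the group size $n$ becomes $n+1$, and the rate is capped at 1/2. For the direct effect, we find the largest asymptotic variance in closed form. When both arms have the same success rate, at most 1/2, it is four times what their estimator reports. In large groups whose treated fraction and relevant success rates have limits in $(0,1)$, these bounds give valid 95% confidence intervals. No valid interval computed from assignments and outcomes is asymptotically shorter by more than .01% in worst-case expected length, even if length is assessed only in groups without interference. For outcomes that depend on which apartment is obtained, a single waiting list in unknown order can rule out consistent estimation.

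KEY WORDS: Displacement; Minimax lower bound; Randomization inference; Stable matching; Stratified interference.

## 1. INTRODUCTION

### 1.1 Background and Outline

Hudgens and Halloran (2008), hereafter HH, gave estimators of causal effects that are unbiased under arbitrary interference within groups. They also showed that the variance of a within-group mean then has no unbiased estimator. To obtain variance estimators they assumed *stratified interference*, under which an outcome depends on the treatments of others only through the number treated. They regarded housing voucher studies (Sobel 2006) as a setting where this might be reasonable. Voucher holders compete for apartments, however, so it matters to a household whether the other vouchers go to its rivals. This article asks how much of the HH variance theory survives competition, and whether any other method could do better.

Several lines of work bear on this question. Tchetgen Tchetgen and VanderWeele (2012) gave intervals without stratified interference, whose precision comes from the number of groups. Sävje, Aronow, and Hudgens (2021) showed that conventional variance estimators can be too small under unknown interference. Their remedies require most pairs of individuals to have no treatment that affects both. Park and Wager (2026) obtained conservative estimators from a Poincaré inequality, as we do, but they require known exposure sets. On a waiting list, almost anyone's treatment can affect almost anyone behind them.

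For markets, Munro, Wager, and Xu (2023) showed in a mean-field model that equilibrium changes the variance of the direct effect estimator. They estimated that variance by also randomizing prices. Munro (2025) studied known mechanisms with finitely many cutoffs and observed reports. Boutilier, Jonasson, Li, and Yoeli (2024) noted that capacity constraints create dependence that the usual variance estimator ignores. Closest to our upper bounds, Johari and Murthy (2026) observed that changing one participant in a first-come, first-served market changes the matched status of only a few participants. They deduced the order of the variance of the difference in means. Without interference, sharp variance bounds are due to Robins (1988) and Aronow, Green, and Lee (2014).

Here the market is a fixed finite population with an unknown allocation rule. We obtain the exact worst-case asymptotic variance as a function of the success rates, intervals that need no further data, and matching lower bounds for all procedures based on assignments and outcomes. Section 2 states the assumptions. Section 3 gives variance estimators and intervals, and Section 4 gives the lower bounds. Two applications are considered in Section 5. All proofs are in the Appendix.

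### 1.2 Motivating Example

Suppose 500 of 1,000 households are chosen at random to receive a voucher. Half of the households can always find an apartment if they hold a voucher. The other half can use a voucher only at one complex, which has 200 vacancies. The complex almost always fills, so the lease-up rate among voucher holders is about .9.

The HH standard error is then about .0095. The true standard deviation is .0158, because the number of lease-ups is 200 plus the number of vouchers that went to the first half. A nominal 95% interval covers about 76% of the time. Theorem 1 shows that competition cannot cause such an understatement when the lease-up rate is at most 1/2. Its corrected standard error for this example is .0158.

## 2. PRELIMINARIES

### 2.1 Potential Outcomes and Estimands

Consider one group of $n$ individuals. Let $Y_j(\mathbf z)\in\{0,1\}$ be the fixed potential outcome of individual $j$ under $\mathbf z\in\{0,1\}^n$, where 1 denotes success. The investigator observes the assignment $\mathbf Z$ and the outcomes $Y_j(\mathbf Z)$. Treatment follows what HH call a mixed strategy.

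*Assumption 1.* $\mathbf Z$ is uniform over assignments with $k\ge2$ treated and $m=n-k\ge1$ untreated individuals.

Let $\widehat Y(1)$ and $\widehat Y(0)$ be the observed success rates among the treated and the untreated. Their expectations $\overline Y(1)$ and $\overline Y(0)$ are the group average potential outcomes (HH, Theorem 1). The direct effect and its estimator are
$$\overline{CE}^D=\overline Y(0)-\overline Y(1),\qquad \widehat{CE}^D=\widehat Y(0)-\widehat Y(1).$$
For binary outcomes, the HH variance estimators for $\widehat Y(1)$ and $\widehat{CE}^D$ (their Theorems 4 and 5) are, respectively,
$$\Big(1-\frac kn\Big)\frac{\widehat Y(1)\{1-\widehat Y(1)\}}{k-1},\qquad \frac{\widehat Y(1)\{1-\widehat Y(1)\}}{k-1}+\frac{\widehat Y(0)\{1-\widehat Y(0)\}}{m-1}.\tag{1}$$

### 2.2 Competitive Interference

Let the symbol $*$ mean that an individual is absent from the market.

*Assumption 2 (Competitive interference).* The potential outcomes at assignments with $k$ treated extend to binary functions $Y_j(\mathbf x)$ on $\{0,1,*\}^n$, with $Y_j(\mathbf x)=0$ if $x_j=*$. Whenever $\mathbf x'$ arises from $\mathbf x$ by changing one entry $x_j=*$ to 0 or 1,

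(i) $Y_l(\mathbf x')\le Y_l(\mathbf x)$ for all $l\ne j$, and

(ii) $\sum_lY_l(\mathbf x')\ge\sum_lY_l(\mathbf x)$.

In matching theory these conditions are called substitutability and the law of aggregate demand (Hatfield and Milgrom 2005). The extension need not be known to the investigator.

*Remark.* For binary outcomes, Assumption 2 is weaker than stratified interference. Under the latter, with $k$ fixed, we may take $Y_j(\mathbf x)$ to depend only on $x_j$.

*Remark.* Assumption 2 holds when success means being matched in a stable one-to-one matching with strict preferences. An applicant's preferences, and the applicant's priority at every place, may depend arbitrarily on his or her own treatment. Indeed, all stable matchings leave the same agents unmatched. Moreover, in the applicant-optimal stable matching, adding an applicant makes no other applicant better off and no place worse off (Roth and Sotomayor 1990, chap. 2). The first comparison gives (i) and the second gives (ii). Waiting lists with fixed priorities are a special case.

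Some results also use the exclusion restriction from the voucher example of HH (their eq. 11), applied to the extension.

*Assumption 3.* $Y_j(\mathbf x)=0$ whenever $x_j=0$.

Under Assumption 3 we call $\overline Y(1)$ the lease-up rate.

## 3. INFERENCE

### 3.1 Variance Estimators

Let $v(p)=p(1-p)$ for $p\le1/2$ and $v(p)=1/4$ for $p>1/2$.

**Theorem 1.** Under Assumptions 1–3,
$$\operatorname{Var}\{\widehat Y(1)\}\le\frac{m+1}{nk}\,v\{\overline Y(1)\}\le E\left[\Big(1-\frac k{n+1}\Big)\frac{v\{\widehat Y(1)\}}{k-1}\right].$$

The statistic in brackets is the first estimator in (1), with $n+1$ in place of $n$ and the rate capped at 1/2.

For the direct effect, define
$$q(a,b)=a+b+2\min(a,b)-(a+b)^2,\qquad V(p_1,p_0)=\max_{0\le a\le p_1,\ 0\le b\le p_0}q(a,b).\tag{2}$$
Writing $p_-=\min(p_1,p_0)$, the maximum is
$$V(p_1,p_0)=\begin{cases}(p_1+p_0)(1-p_1-p_0)+2p_-&\text{if }p_1+p_0\le1/2,\\ 1/4+2p_-&\text{if }p_1+p_0\ge1/2\text{ and }p_-\le1/4,\\ 4v(p_-)&\text{if }p_-\ge1/4.\end{cases}\tag{3}$$
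In particular, $V(p,0)=v(p)$ and $V(p,p)=4v(p)$.

**Theorem 2.** Let $\lambda=n(m+1)/(km^2)$. Under Assumptions 1 and 2,
$$\operatorname{Var}(\widehat{CE}^D)\le\lambda V\{\overline Y(1),\overline Y(0)+1/m\}\le E\Big[\lambda\Big(V\{\widehat Y(1),\widehat Y(0)\}+3\lambda^{1/2}+3/m\Big)\Big].$$

The terms $3\lambda^{1/2}$ and $3/m$ vanish as both arms grow.

These estimators also apply in the two-stage design of HH. Suppose $C\ge2$ of $N$ noninterfering groups are chosen uniformly for a given mixed strategy and are then randomized independently. Let $\widehat\theta_i$ be the estimator in Theorem 1 or 2 for group $i$, and let $\widehat V_i$ be the corresponding statistic in brackets. Let $\hat s^2$ be the sample variance of the $C$ observed values of $\widehat\theta_i$.

**Corollary.** If every group satisfies the assumptions of the theorem used, then
$$\Big(1-\frac CN\Big)\frac{\hat s^2}{C}+\frac1{CN}\sum_{i\text{ chosen}}\widehat V_i$$
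has expectation at least the variance of the mean of the observed $\widehat\theta_i$.

### 3.2 Confidence Intervals

Fix a sequence $k=k_n$ with $k/n\to\alpha\in(0,1)$, and fix limiting rates $p_1$ and $p_0$. We consider two problems.

*Problem L (lease-up rate).* Assumptions 1–3 hold, $0<p_1<1$, and $p_0=0$. Put $\theta=\overline Y(1)$, $\widehat\theta=\widehat Y(1)$, and
$$\sigma^2=\frac{1-\alpha}{\alpha}v(p_1),\qquad \sigma_0^2=\frac{1-\alpha}{\alpha}p_1(1-p_1).$$

*Problem D (direct effect).* Assumptions 1 and 2 hold, and $0<p_0,p_1<1$. Put $\theta=\overline{CE}^D$, $\widehat\theta=\widehat{CE}^D$, and
$$\sigma^2=\frac{V(p_1,p_0)}{\alpha(1-\alpha)},\qquad \sigma_0^2=\frac{p_1(1-p_1)}\alpha+\frac{p_0(1-p_0)}{1-\alpha}.$$

In either problem, an *admissible sequence* consists of one group of each sufficiently large size $n$, satisfying the stated assumptions, with $\overline Y(1)\to p_1$ and $\overline Y(0)\to p_0$. Nothing else about the market is required to converge. Along such a sequence, $n$ times the HH estimator in (1) tends in probability to $\sigma_0^2$. Let $\widehat\sigma$ be $\sigma$ evaluated at $k/n$, $\widehat Y(1)$, and $\widehat Y(0)$.

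The estimator need not be asymptotically normal. For example, if a complex fills in about half of all assignments, the number of its lease-ups is a hypergeometric variable censored near its mean. Coverage can nevertheless be guaranteed. Let $G$ be standard normal with distribution function $\Phi$. For $t>0$, let $\delta>0$ be the unique solution of $\delta=E(G-t+\delta)_+$, and put
$$\Lambda(t)=\Phi(\delta+t)-\Phi(\delta-t).$$

**Theorem 3.** In Problems L and D, along every admissible sequence,
$$\liminf_{n\to\infty}\Pr\big(|\widehat\theta-\theta|\le t\widehat\sigma/\sqrt n\big)\ge\Lambda(t).$$
In particular, $\widehat\theta\pm1.9601\,\widehat\sigma/\sqrt n$ has asymptotic coverage at least .95.

## 4. LOWER BOUNDS

### 4.1 Success Outcomes

In the next theorem, estimators and intervals are arbitrary functions of the observed assignments and outcomes. They may also depend on $\alpha$, $p_1$, and $p_0$.

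**Theorem 4.** The following hold in each of Problems L and D.

(a) For every estimator $\widetilde\theta$, there is an admissible sequence along which $\liminf nE(\widetilde\theta-\theta)^2\ge\sigma^2$.

(b) Let $0<\gamma<1$, and suppose an interval has asymptotic coverage at least $1-\gamma$ along every admissible sequence. Then there is an admissible sequence of groups *without interference* along which
$$\liminf\sqrt n\,E(\text{length})\ge2\,\Phi^{-1}(1-\gamma/2)\,\sigma.$$

(c) There is an admissible sequence along which $\sqrt n(\widehat\theta-\theta)\to N(0,\sigma^2)$ in distribution. Along it, the Wald interval based on (1) with critical value $t$ has limiting coverage $2\Phi(t\sigma_0/\sigma)-1$.

By (a) and Theorems 1 and 2, the HH point estimators are asymptotically minimax, with risk exactly $\sigma^2/n$ to first order. By (b), the 95% interval of Theorem 3 is optimal to within the factor $1.9601/\Phi^{-1}(.975)<1.0001$. Part (b) also rules out recovering the shorter HH interval by first testing for competition. The cost of allowing competition is therefore measured by $\sigma/\sigma_0$.

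**Corollary.** In Problem L, $\sigma/\sigma_0=1$ if $p_1\le1/2$, and $\sigma/\sigma_0=\{4p_1(1-p_1)\}^{-1/2}$ otherwise. In Problem D, $\sigma/\sigma_0>1$ always. It equals 2 if $p_1=p_0\le1/2$, and it lies in $[\sqrt2,2]$ if $\alpha=1/2$ and $p_0,p_1\le1/2$.

*Remark.* Neither part of Assumption 2 can be dropped. The outcomes $Y_j(\mathbf x)=I[x_j=1,x_1=1]$ satisfy (ii), and the outcomes $Y_j(\mathbf x)=I[x_j=1,x_1\ne1]$ satisfy (i). Their lease-up rates are $k/n$ and $m/n$. Yet the data always coincide with those of a group in which all voucher holders succeed or a group in which none does. No estimator is consistent for those two groups and either example.

### 4.2 Outcomes That Depend on the Match

Voucher studies also measure outcomes, such as perceived safety, that depend on which apartment a household obtains. Call a group a *queue* if it has the following form. Households stand in a fixed order, unknown to the investigator, and the $h$th voucher holder in that order receives apartment $h$. Household $j$ has a fixed outcome $y(j,h)\in\{0,1\}$ in apartment $h$, and outcome 0 without a voucher.

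**Theorem 5.** Let Assumption 1 hold with $n=2k$. For every estimator of $\overline Y(1)$, even one that also uses the apartment received by each voucher holder, there is a queue in which its mean squared error is at least $1/48$.

A newcomer changes the success of at most one other household, but may change the apartment of all of them. The restriction to success outcomes in Section 3 is thus essential.

## 5. EXAMPLES

### 5.1 Housing Vouchers

Under the exclusion restriction, HH identified the lease-up rate, up to sign, with the total effect of vouchers relative to issuing none. The upper part of Table 1 shows the consequences of competition for this estimand. At lease-up rates up to 1/2, their standard error needs no asymptotic correction. Above 1/2, the standard error should be computed as though the rate were 1/2.

Table 1. Required inflation of the HH standard error, and limiting coverage of the uninflated 95% interval along the sequence in Theorem 4(c), for $\alpha=1/2$

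| Estimand | $p_1$ | $p_0$ | $\sigma/\sigma_0$ | Coverage (%) |
|---|---|---|---|---|
| Lease-up rate | ≤ .5 | 0 | 1.00 | 95 |
| Lease-up rate | .7 | 0 | 1.09 | 93 |
| Lease-up rate | .9 | 0 | 1.67 | 76 |
| Direct effect | .3 | .1 | 1.71 | 75 |
| Direct effect | .3 | .3 | 2.00 | 67 |
| Direct effect | .9 | .7 | 2.58 | 55 |

### 5.2 Job Placement

In trials of job search assistance, treated and untreated job seekers compete for the same vacancies (Crépon, Duflo, Gurgand, Rathelot, and Zamora 2013). Assumption 3 then fails, and the lower part of Table 1 applies.

The factor of 2 has a simple source. Consider someone who finds a job under either assignment. If treated, this person takes a job from an untreated rival. If untreated, the person takes a different job from a treated rival. In a balanced trial, the rivals then move the difference in means as much as the person does. The usual standard error counts only the person's own contribution.

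## 6. DISCUSSION

For binary success outcomes, stratified interference can be replaced by competitive interference at a known price. The point estimators of HH remain asymptotically optimal. Their variance estimator for the lease-up rate survives up to a rate of 1/2, whereas their variance estimator for the direct effect must be enlarged at all interior success rates.

The results have three limitations. Assumption 2 excludes mechanisms in which one person's entry helps another succeed, such as neighbors who move together. Theorem 3 is asymptotic, although Theorems 1 and 2 hold in finite groups. Finally, Theorem 4 concerns procedures that see only assignments and outcomes. Records of preferences, priorities, or capacities could permit shorter intervals, which is a reason to collect them.

## APPENDIX: PROOFS OF THEOREMS 1–5

### A.1 Preliminary Lemmas

Identify an assignment with its set of treated individuals, and write $z+j$ and $z-j$ for adding and removing $j$. Let $f_t(\mathbf x)$ count successes among individuals with $x_l=t$. For $\beta\in[0,1]$, put $T_\beta=(1-\beta)f_1-\beta f_0$. Then
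$$\widehat Y(1)=T_0(Z)/k,\qquad \widehat Y(0)=-T_1(Z)/m,\qquad \widehat{CE}^D=-\frac n{km}T_{k/n}(Z).\tag{A.1}$$

**Lemma 1.** Under Assumption 2, for $j\notin z$,
$$T_\beta(z+j)-T_\beta(z)=A+B,\qquad 0\le A\le Y_j(z+j),\quad 0\le B\le Y_j(z).$$

*Proof.* Let $\mathbf x$ agree with $z$ except that $j$ is absent. Put $A=T_\beta(z+j)-T_\beta(\mathbf x)$ and $B=T_\beta(\mathbf x)-T_\beta(z)$. By (i) and (ii), an unsuccessful entrant changes no outcome, and a successful entrant displaces at most one individual.

If $j$ enters treated and succeeds, then $A$ is $0$, $1-\beta$, or $1$ according as $j$ displaces a treated individual, nobody, or an untreated individual. If $j$ enters untreated and succeeds, then $B$ is $1$, $\beta$, or $0$ in the same three cases. ∎

From now on, $J$ is uniform in $Z$ and $W=Z-J$. Given $W$, the index $J$ is uniform over the $m+1$ individuals outside $W$. We write $\Delta=T_\beta(Z)-T_\beta(W)=A+B\in[0,2]$.

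**Lemma 2.** For any function $F$ of sets,
$$\operatorname{Var}F(Z)\le\frac{k(m+1)}n\operatorname{Var}\{F(Z)-F(W)\}.$$

*Proof.* The chain on $k$-sets that exchanges a uniform member with a uniform nonmember has spectral gap $n/(km)$ (Diaconis and Shahshahani 1987). Passing from $Z$ to $W$ and adding a uniform nonmember of $W$ gives the same chain with holding probability $1/(m+1)$. Its gap is $n/\{k(m+1)\}$. Its Dirichlet form is $E\operatorname{Var}\{F(Z)\mid W\}$, which is at most $\operatorname{Var}\{F(Z)-F(W)\}$. The Poincaré inequality gives the result. ∎

Since $\operatorname{Var}\Delta\le1$, the two lemmas give
$$\operatorname{Var}T_\beta(Z)\le k(m+1)/n.\tag{A.2}$$
Hence $\widehat Y(t)\to p_t$ in probability along admissible sequences.

For any $[0,1]$-valued variables $A$ and $B$, we have $EA^2\le EA$, $EB^2\le EB$, and $EAB\le\min(EA,EB)$. Therefore
$$\operatorname{Var}(A+B)\le q(EA,EB)\le V(EA,EB).\tag{A.3}$$
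The function $V$ is nondecreasing in each argument. It is also 3-Lipschitz in each, because lowering $a$ or $b$ by $\epsilon$ lowers $q$ by at most $3\epsilon$.

To verify (3), assume by symmetry that $p_0\le p_1$ and $b\le a$. Then $q=x(1-x)+2b$, where $x=a+b\in[2b,b+p_1]$. For fixed $b$, the best $x$ is the one nearest 1/2. The resulting value is
$$\begin{cases}(b+p_1)(1-b-p_1)+2b&\text{if }b+p_1\le1/2,\\ 4b(1-b)&\text{if }b\ge1/4,\\ 1/4+2b&\text{otherwise.}\end{cases}$$
This is strictly increasing for $b\le1/2$ and decreasing afterward, so $b=\min(p_0,1/2)$ is optimal. This proves (3). It also shows that, when $p_0,p_1>0$, there is a maximizer with both coordinates positive.

### A.2 Proof of Theorem 1

The first step is a fixed-size version of the variance argument for self-bounding functions (Boucheron, Lugosi, and Massart 2013, chap. 3). Take $\beta=0$ and put $\mu=\overline Y(1)$. Assumption 3 gives $B=0$, and $EA\le EY_J(Z)=\mu$. Lemma 2 and (A.3) yield
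$$\operatorname{Var}\widehat Y(1)\le\lambda_1v(\mu),\qquad\lambda_1=\frac{m+1}{nk}.$$
The function $v(x)+x^2$ is convex, so Jensen's inequality gives
$$Ev\{\widehat Y(1)\}\ge v(\mu)-\operatorname{Var}\widehat Y(1)\ge(1-\lambda_1)v(\mu).$$
The second inequality of the theorem follows because $\lambda_1/(1-\lambda_1)=(m+1)/\{(n+1)(k-1)\}$.

### A.3 Proof of Theorem 2 and Its Corollary

Let $\mu'=EY_J(W)=Ef_0(W)/(m+1)$. Lemma 1 with $\beta=1$ gives $f_0(W)\le f_0(Z)+Y_J(W)+1$. Taking expectations, $(m+1)\mu'\le m\overline Y(0)+\mu'+1$, so $\mu'\le\overline Y(0)+1/m$.

Now take $\beta=k/n$. We have $EA\le\overline Y(1)$ and $EB\le\mu'$. The first inequality follows from (A.1), Lemma 2, and (A.3). By (A.2),
$$E|\widehat Y(1)-\overline Y(1)|+E|\widehat Y(0)-\overline Y(0)|\le\Big(\frac1k+\frac1m\Big)\Big\{\frac{k(m+1)}n\Big\}^{1/2}=\lambda^{1/2}.$$
The Lipschitz property of $V$ gives the second inequality.

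The corollary uses the two-stage calculation of HH (their sec. A.4). Let $\theta_i$ and $V_i$ be the mean and variance of $\widehat\theta_i$ when group $i$ is chosen. Let $s^2$ be the variance of the $\theta_i$, with divisor $N-1$. Conditioning on the chosen groups shows that the target variance is $(1-C/N)s^2/C+\sum_iV_i/(CN)$ and that $E\hat s^2=s^2+\sum_iV_i/N$. The bias of the proposed estimator is therefore $\sum_i(E\widehat V_i-V_i)/N^2\ge0$, where $E\widehat V_i$ is conditional on group $i$ being chosen.

### A.4 Proof of Theorem 3

We adapt the induction of Bobkov (1997) to biased coins and functions with small increments. The later passage from an isoperimetric inequality to a Lipschitz image of the normal law is standard in that literature (see Bakry and Ledoux 1996).

Let $\mathcal I=\Phi'\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. On $(0,1)$ it satisfies $\mathcal I''=-1/\mathcal I$. For a function $g$ of sets, let $D_jg(x)=g(x\cup\{j\})-g(x\setminus\{j\})$.

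**Lemma 3.** For $\eta\in(0,1/2)$ and $\kappa>1$ there is $\epsilon>0$ with the following property, for all $n$ and $\rho\in(0,1)$. Let $X$ contain each individual independently with probability $\rho$. If $g$ takes values in $[\eta,1-\eta]$ and all $|D_jg|\le\epsilon$, then
$$\mathcal I\{Eg(X)\}\le E\Big[\mathcal I\{g(X)\}^2+\kappa^2\rho(1-\rho)\sum_j\{D_jg(X)\}^2\Big]^{1/2}.$$

*Proof.* Let $n=1$ and put $u=\operatorname{Var}g=\rho(1-\rho)(D_1g)^2$. Let $\mathcal I_-$ and $\mathcal I_+$ be the minimum and maximum of $\mathcal I$ between the two values of $g$. Taylor's theorem gives $\mathcal I(Eg)-E\mathcal I(g)\le u/(2\mathcal I_-)$. Also,
$$\{\mathcal I(g)^2+\kappa^2u\}^{1/2}-\mathcal I(g)\ge\frac{\kappa^2u}{2\mathcal I_++\kappa\epsilon}.$$
Since $\mathcal I$ is positive and uniformly continuous on $[\eta,1-\eta]$, a small enough $\epsilon$ ensures $2\kappa^2\mathcal I_-\ge2\mathcal I_++\kappa\epsilon$. This proves the case $n=1$.

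For general $n$, let $E_n$ average over the last coordinate. The function $E_ng$ satisfies the hypotheses, so the induction hypothesis applies to it. In the resulting bound, estimate $\mathcal I(E_ng)$ by the case $n=1$ and use $D_jE_ng=E_nD_jg$ for $j<n$. Convexity of the Euclidean norm then moves $E_n$ outside the square root. ∎

Let $T=T_0$ in Problem L and $T=T_{k/n}$ in Problem D. Put
$$\xi_n=\{T(Z)-ET(Z)\}/\sqrt n,\qquad s^2=\alpha(1-\alpha)V(p_1,p_0).$$
By (A.2), every subsequence has a further subsequence along which $\xi_n$ converges in distribution to some $\xi$ with $E\xi=0$. Work along such a subsequence. By (A.1), $\sqrt n|\widehat\theta-\theta|/\widehat\sigma\to|\xi|/s$ in distribution. It therefore suffices to show that $\Pr(|\xi|<ts)\ge\Lambda(t)$.

*Step 1: Passing to independent assignments.* Take $X$ as in Lemma 3 with $\rho=k/n+n^{-1/4}$, and let $M=|X|$. Then
$$\Pr(k<M\le k+2n^{3/4})\to1,\qquad\max_l\Pr(M=l)\to0.$$
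If $M>k$, draw $Z$ as a uniform $k$-subset of $X$. Otherwise draw $Z$ independently of $X$. In either case let $J$ be uniform in $Z$. The pair $(Z,J)$ keeps its original law.

Let $H(x)=T(x)$ for $|x|<k$. For $|x|\ge k$, let $H(x)$ be the average of $T$ over $k$-subsets of $x$, and let $c(x)$ be $H(x)$ minus the average of $T$ over $(k-1)$-subsets of $x$. Then $c\in[0,2]$, and $c(X)=E(\Delta\mid X)$ when $M>k$.

For $j\in x$ and $|x|>k$, splitting the $k$-subsets of $x$ according to whether they contain $j$ gives
$$D_jH(x)=\frac k{|x|}\big\{E(\Delta\mid X=x,J=j)-c(x-j)\big\}.\tag{A.4}$$
Together with Lemma 1, this shows that $|D_jH|\le2$ everywhere.

Lemma 2, applied within $X$, gives $\operatorname{Var}\{T(Z)\mid X\}\le M-k+1$ when $M>k$. Hence
$$\zeta_n\equiv\{H(X)-ET(Z)\}/\sqrt n=\xi_n+o_p(1).$$

Let $a_l$ be the mean of $c^2$ over $l$-sets. For $|x|>k$, the value $c(x)$ is the average of $c(x-j)$ over $j\in x$. Thus $E[\{c(X-J)-c(X)\}^2\mid M=l]=a_{l-1}-a_l$ for $l>k$. These nonnegative terms sum to at most 4, so
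$$E\big[\{c(X-J)-c(X)\}^2;\,M>k\big]\le4\max_l\Pr(M=l)\to0.\tag{A.5}$$

*Step 2: Bounding the gradient.* Put $\Gamma=\rho(1-\rho)n^{-1}\sum_j\{D_jH(X)\}^2$, so that $\Gamma\le1$. We claim that, for bounded Lipschitz $w\ge0$,
$$\limsup E\{w(\zeta_n)\Gamma\}\le s^2Ew(\xi).\tag{A.6}$$
This is clear if $Ew(\xi)=0$, so assume otherwise.

Changing the membership of $j$ in $X$ leaves $D_jH$ unchanged and moves $\zeta_n$ by at most $2/\sqrt n$. Hence, uniformly in $j$,
$$E\{w(\zeta_n)(D_jH)^2\}=\rho^{-1}E\{w(\zeta_n)(D_jH)^2;\,j\in X\}+O(n^{-1/2}).$$
We have $M/(n\rho)\to1$ in probability, and $J$ is uniform in $X$ when $M>k$. Averaging over $j$ gives
$$E\{w(\zeta_n)\Gamma\}=\alpha(1-\alpha)E\{w(\zeta_n)(D_JH)^2;\,M>k\}+o(1).$$
By (A.4), (A.5), and Jensen's inequality, the last expectation is at most
$$E\{w(\zeta_n)\operatorname{Var}(\Delta\mid X);\,M>k\}+o(1).$$
For any constants $b_n\in[0,2]$, this is at most $E\{w(\zeta_n)(\Delta-b_n)^2\}+o(1)$. Replacing $w(\zeta_n)$ by $\omega=w(\xi_n)$ costs a further $o(1)$.

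Let $Q$ be the probability measure with density $\omega/E\omega$, and choose $b_n=E_Q\Delta$. By (A.3),
$$E\{\omega(\Delta-b_n)^2\}\le V(E_QA,E_QB)\,E\omega.$$
Since $\omega$ is a function of $Z$,
$$E(\omega A)\le E\{\omega\widehat Y(1)\}=p_1E\omega+o(1).$$
Also, $\omega$ is within $O(n^{-1/2})$ of a bounded function of $W$, because $|T(Z)-T(W)|\le2$. Moreover, $E\{Y_J(W)\mid W\}=f_0(W)/(m+1)\to p_0$ in probability. Therefore $E(\omega B)\le p_0E\omega+o(1)$. Monotonicity and continuity of $V$ now give (A.6).

*Step 3: The form of the limit.* Let $\chi$ be smooth and nondecreasing, with values in $[\eta,1-\eta]$ and with $\chi'$ compactly supported. For $g=\chi(\zeta_n)$,
$$|D_jg|\le\{\chi'(\zeta_n)+O(n^{-1/2})\}|D_jH|/\sqrt n.$$
Lemma 3 applies for large $n$ and gives
$$\mathcal I(Eg)\le E\mathcal I(g)+\kappa E\{\chi'(\zeta_n)\Gamma^{1/2}\}+o(1).$$
Apply the Cauchy–Schwarz inequality and (A.6) with $w=\chi'$. Letting $n\to\infty$ and then $\kappa\downarrow1$ yields
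$$\mathcal I\{E\chi(\xi)\}\le E\mathcal I\{\chi(\xi)\}+sE\chi'(\xi).$$

Let $F$ be the distribution function of $\xi$, and let $x$ be a point where $F$ is differentiable. Choose $\chi$ to rise from $\eta$ to $1-\eta$ on $[x,x+u]$, with $\chi'\le1/u$. Let $u\downarrow0$ and then $\eta\downarrow0$. Since $\mathcal I(1-p)=\mathcal I(p)$, we obtain $\mathcal I\{F(x)\}\le sF'(x)$.

Thus the nondecreasing function $\Phi^{-1}\circ F$ has derivative at least $1/s$ almost everywhere on $\{0<F<1\}$. Its increment over any $[x,y]$ in that set is therefore at least $(y-x)/s$. It follows that $h(u)=s^{-1}\inf\{x:F(x)\ge\Phi(u)\}$ is nondecreasing and 1-Lipschitz. By construction, $\xi/s$ has the law of $h(G)$.

*Step 4: Coverage.* The function $\delta-E(G-t+\delta)_+$ increases strictly from a negative value at $\delta=0$ toward $t$. So $\delta$ is well defined, and its defining equation is equivalent to $E(t-\delta-G)_+=t$.

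If $h(u)\ge t$, then $h(G)\ge t-(u-G)_+$. Since $Eh(G)=0$, this forces $u\ge t-\delta$. Likewise, $h(u)\le-t$ forces $u\le\delta-t$. Hence $\{|h|<t\}$ is a nonempty, possibly unbounded interval $(a,b)$ with
$$a\le\delta-t,\qquad b\ge t-\delta,\qquad b-a\ge2t.$$
Then $[a+t,b-t]$ meets $[-\delta,\delta]$, so $(a,b)$ contains $(u-t,u+t)$ for some $|u|\le\delta$. Its normal probability is at least $\Lambda(t)$.

For $t=1.9601$ we have $\delta<.01$, because $E(G-1.95)_+<.01$. Taylor's theorem then gives
$$\Lambda(t)\ge2\Phi(t)-1-\delta^2(1.95)\Phi'(1.95)>.950015-.000012>.95.$$

### A.5 Proof of Theorem 4 and Its Corollary

We construct a random group in which the data carry asymptotically no information about the error of $\widehat\theta$. Problem D is treated first.

*Step 1: Two waiting lists.* Let $(a,b)$ maximize (2) with $a,b>0$. Put $a_n=a-n^{-1/8}$ and $b_n=b-n^{-1/8}$. With independent uniform variables $U_j$ on $[0,1]$, let
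$$A_j=I[U_j\le a_n],\qquad B_j=I[U_j\le b_n].$$
Then $\operatorname{Var}(A_j+B_j)=q(a_n,b_n)\to V(p_1,p_0)$. Independently, draw a uniform ordering of the individuals, and draw $(u_1,u_0)$ uniformly from the set $\mathcal B$ of integer pairs with
$$|u_1-kp_1|\le n^{3/4},\qquad|u_0-mp_0|\le n^{3/4}.$$

Let $d_n=\lfloor ka_n-mb_n\rfloor$. Every individual present joins one of two lists.

- List I has $u_0+d_n$ places. It serves treated individuals with $A_j=1$ first, then untreated individuals with $B_j=0$.
- List II has $u_1-d_n$ places. It serves untreated individuals with $B_j=1$ first, then treated individuals with $A_j=0$.

Ties are broken by the ordering, and success means receiving a place. Both capacities are positive for large $n$. Every realization is a fixed group satisfying Assumption 2.

Let $N_A=\sum_{j\in Z}A_j$, $N_B=\sum_{j\notin Z}B_j$, and $R=N_A-N_B-d_n$. By the inequality of Hoeffding (1963), both $|N_A-ka_n|$ and $|N_B-mb_n|$ are at most $n^{3/4}$, except with probability $O(e^{-\sqrt n})$.

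On that event, List II has $k(p_1-a_n)+O(n^{3/4})$ places left for its second class, whose size is $k(1-a_n)+O(n^{3/4})$. Since $p_1-a_n\ge n^{-1/8}$ and $p_1<1$, for large $n$ the list serves its entire first class and is filled from its second. The same holds for List I. Consequently,
$$(f_1,f_0)=(u_1+R,\ u_0-R).\tag{A.7}$$

*Step 2: The error.* Let $e_n=\sqrt n(\widehat\theta-\theta)$, where $\theta$ is the mean of $\widehat\theta$ given the group. By (A.7), the difference between $\widehat\theta$ and $u_0/m-u_1/k-nR/(km)$ is bounded, and is zero except with probability $O(e^{-\sqrt n})$. Hence $e_n=e_n^*+o_p(1)$, where
$$e_n^*=-\frac{n^{3/2}}{km}\sum_j\Big(Z_j-\frac kn\Big)(A_j+B_j).\tag{A.8}$$
Given $Z$, this is a sum of independent terms of size $O(n^{-1/2})$. It has mean zero and variance $n^2q(a_n,b_n)/(km)\to\sigma^2$. Thus $e_n^*\to N(0,\sigma^2)$ in distribution.

*Step 3: The data.* The pair $(R,e_n^*)$ is independent of $(u_1,u_0)$, and $R=O_p(\sqrt n)$. A shift of order $\sqrt n$ changes the uniform law on $\mathcal B$ by $o(1)$ in total variation. By (A.7), up to $o(1)$ in total variation, $(f_1,f_0)$ is uniform on $\mathcal B$ and independent of $e_n^*$.

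Let $O$ denote the observed assignments and outcomes. Relabeling individuals preserves the joint law of the construction and the value of $e_n^*$. So, given $(f_1,f_0,e_n^*)$, the data $O$ are uniform over all data sets with those success counts.

Let $P^*$ be the law obtained by drawing the counts uniformly from $\mathcal B$ and then drawing $O$ uniformly given the counts. We have shown that
$$\big\|\mathcal L(O,e_n^*)-P^*\otimes\mathcal L(e_n^*)\big\|_{TV}\to0,\tag{A.9}$$
where $\mathcal L$ denotes the law.

Since $\widehat Y(t)\to p_t$ in probability, the same is true of its conditional mean $\overline Y(t)$. Choose $\epsilon_n\to0$ so that, with probability tending to one, both $|\overline Y(t)-p_t|\le\epsilon_n$. Condition the random group on this event. The conclusions of Steps 2 and 3 persist, and any choice of one realized group for each $n$ is now an admissible sequence.

*Step 4: Part (a).* Write $\sqrt n(\widetilde\theta-\theta)=\tau(O)+e_n$, where $\tau(O)=\sqrt n(\widetilde\theta-\widehat\theta)$. Let $\ell_K(x)=\min(x^2,K)$. The translates of $\ell_K$ are uniformly bounded and uniformly Lipschitz. Step 2 and (A.9) therefore give
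$$\liminf E\ell_K\{\tau(O)+e_n\}\ge\inf_xE\ell_K(x+\sigma G)=E\ell_K(\sigma G).$$
Letting $K\to\infty$ shows that $n$ times the risk, averaged over groups, has lower limit at least $\sigma^2$. For each $n$, choose a group whose risk is at least the average.

*Step 5: Part (b).* Apply the coverage hypothesis to the least favorable realized group for each $n$. This shows that coverage averaged over groups is at least $1-\gamma-o(1)$.

Let $L(O)$ be $\sqrt n$ times the length of the interval. Coverage means that $e_n$ lies in an interval of length $L(O)$ determined by $O$. The distribution function of $e_n^*$ converges uniformly to that of $\sigma G$, and a centered interval has the largest normal probability for its length. Thus (A.9) gives
$$1-\gamma\le E_{P^*}\big[2\Phi\{L(O)/(2\sigma)\}-1\big]+o(1).\tag{A.10}$$

Now construct a random group without interference. Draw $\pi_1$ and $\pi_0$ independently and uniformly from the intervals $p_1\pm n^{3/4}/k$ and $p_0\pm n^{3/4}/m$. Given these, draw each individual's outcome under own treatment $t$ independently as Bernoulli($\pi_t$).

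Because $\int_0^1\binom ki x^i(1-x)^{k-i}\,dx=1/(k+1)$, every value of $(f_1,f_0)$ has probability at most
$$1/(4n^{3/2})=\{1+o(1)\}/|\mathcal B|.$$
Also, $(f_1,f_0)\in\mathcal B$ with probability tending to one. The counts are therefore asymptotically uniform on $\mathcal B$ in total variation. By symmetry, the law of $O$ is within $o(1)$ of $P^*$. Condition on the rates as in Step 3, and write $E_0$ for the resulting expectation.

The integrand in (A.10) is bounded, so $E_0$ may replace $E_{P^*}$. It is also concave in $L\ge0$, so
$$1-\gamma\le2\Phi\{E_0L/(2\sigma)\}-1+o(1).$$
Choosing for each $n$ a group whose expected length is at least the average proves (b).

*Step 6: Part (c).* In Step 1, take instead $U_j=j/n$, any fixed ordering, and $(u_1,u_0)=(\lfloor kp_1\rfloor,\lfloor mp_0\rfloor)$. Hoeffding's inequality also holds for sampling without replacement, so (A.7) and (A.8) persist. The values $A_j+B_j$ are bounded, and their population variance tends to $V(p_1,p_0)>0$. The central limit theorem for simple random sampling (Hájek 1960) gives the normal limit. The coverage statement follows from Slutsky's theorem.

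*Step 7: Problem L.* Take $a_n=\min(p_1,1/2)-n^{-1/8}$ and $d_n=\lfloor ka_n\rfloor$. Untreated individuals fail, and treated individuals with $A_j=1$ succeed. The remaining treated individuals join one list with $u_1-d_n$ places. Assumptions 2 and 3 hold.

The analog of (A.7) is $f_1=u_1+N_A-d_n$, and that of (A.8) is
$$e_n^*=\frac{\sqrt n}k\sum_j\Big(Z_j-\frac kn\Big)A_j.$$
Its variance is $(m/k)a_n(1-a_n)\to\sigma^2$. Steps 3–6 apply with $u_0$, $f_0$, and $\pi_0$ omitted and all untreated outcomes equal to zero.

*The corollary.* The statement for Problem L is immediate. In Problem D,
$$\frac{\sigma^2}{\sigma_0^2}=\frac{V(p_1,p_0)}{(1-\alpha)p_1(1-p_1)+\alpha p_0(1-p_0)}.$$
The derivation of (3) shows that $V(p_1,p_0)>v\{\max(p_1,p_0)\}$, which is at least the denominator. The value 2 follows from $V(p,p)=4v(p)$. Finally, for $0\le b\le a\le1$,
$$q(a,b)=a(1-a)+b(1-b)+2b(1-a),$$
and the last term lies between zero and the sum of the first two. If $p_0,p_1\le1/2$, it follows that $V$ lies between $v(p_1)+v(p_0)$ and twice that sum. This gives the stated range.

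### A.6 Proof of Theorem 5

We construct two random queues with the same distribution of data. In both, the order of households is uniformly random.

In the first, the household in position $j$ has outcome 1 in apartment $h$ exactly when $h<j(k+1)/(n+1)$. We claim that, for every fixed order, $k\widehat Y(1)$ is uniform on $\{0,\ldots,k\}$. The proof is the cyclic shift argument of Spitzer (1956).

Index households by position, append $z_{n+1}=1$, and put
$$P_j=\sum_{l\le j}z_l-\frac{j(k+1)}{n+1},\qquad j=1,\ldots,n+1.$$
Then $P_{n+1}=0$, and $k\widehat Y(1)$ counts treated positions with $P_j<0$. The $P_j$ are distinct because $k+1$ and $n+1=2k+1$ are coprime. Rotating the sequence so that a treated position $l$ comes last changes the count to the number of treated $j$ with $P_j<P_l$. The $k+1$ such rotations therefore give each count $0,\ldots,k$ once. These rotation classes partition the assignments, which proves the claim. In particular, $\overline Y(1)=1/2$.

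In the second queue, outcomes depend only on the apartment. Independently of the order, draw the outcomes of apartments $1,\ldots,k$ from the joint law that their observed outcomes have in the first queue. These $k$ apartments are filled under every assignment, so $\overline Y(1)=\widehat Y(1)$.

In both constructions, the set of voucher holders and their allocation to apartments are uniform, and are independent of the sequence of outcomes by apartment. For the first construction this holds because, given $Z$, the set of positions occupied by holders is uniform and independent of their relative order. The two distributions of data therefore coincide.

For any estimator $\widetilde\theta$, the average of the two risks is thus
$$\tfrac12E\big[(\widetilde\theta-\tfrac12)^2+\{\widetilde\theta-\widehat Y(1)\}^2\big]\ge\tfrac14E\{\widehat Y(1)-\tfrac12\}^2=\frac{k+2}{48k}>\frac1{48}.$$
Some fixed queue has risk at least this average.
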